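# Minimax Error of Regression on Horizontally Merged Multi-Party Synthetic Data with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parties with small samples from one population can share them by releasing synthetic records, which are merged and analyzed as if they were real. We determine how accurate this can be when only the unlabeled merged data have to be differentially private. Each party holds $n$ bounded records, has a budget $\epsilon_k\le 1$, and makes one release of any size without interaction. For fixed $n$, a fixed number $p\ge2$ of predictors, and $G=\sum_k\epsilon_k\ge1$, we find the minimax mean squared error, with the loss capped at one, over well-conditioned designs including discrete ones. Under pure differential privacy, its order for least squares is $G^{-4/(p-n+2)}$ when $n\le p-2$ and $1/G$ otherwise. For logistic regression it is $G^{-4/(p+2)}$ for every fixed $n$, and for the sample mean it is $1/G$. Thus each additional record per party removes one dimension from the least squares problem and none from the logistic problem. The rates slower than $1/G$ persist under approximate differential privacy when $\sum_k\delta_k$ is below a small constant.**

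***Index Terms*—data synthesis, differential privacy, horizontally merged, minimax lower bound, regression, shuffle model**

## I. Introduction

### A. Background and Motivation

A clinic or a school may hold too few records to fit a regression model alone. Su and Liu [1] proposed that each such party release synthetic records with differential privacy (DP) [2], and that users fit their usual models to the union. They call this union the horizontally merged multi-party (HOMM) data. They bounded the mean squared error (MSE) for one synthesizer, the Laplace-perturbed histogram, in terms of a weighted harmonic mean of the privacy budgets. They argued that the error keeps falling as parties join.

There are two ways to improve on this proposal. One is to change the synthesizer. The other is to change the privacy accounting. In [1] every release is private on its own, although the user needs only the union, where one party's noise can protect another party's records.

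We allow both changes and ask how small the error can be. We keep the features that make HOMM data convenient: each party releases once, the releases consist of valid records, and the user applies no correction.

### B. Our Approach and Contributions

Let $g$ parties hold $n$ bounded records each, with budgets $\epsilon_k\le1$ and $G=\sum_k\epsilon_k\ge1$. We fix $n$ and $p$, cap the loss at one, and take the worst case over well-conditioned designs, discrete or not. Under pure DP we prove matching upper and lower bounds, with no logarithmic gaps.

- The sample mean has minimax MSE of order $1/G$ (Theorem 1). The sum of the budgets replaces their harmonic mean.
- For $p\ge2$, least squares has minimax MSE of order $G^{-4/(p-n+2)}$ if $n\le p-2$, and $1/G$ otherwise (Theorem 2). At a fixed common budget, the order $1/g$ of the pooled raw data is attainable exactly when $n\ge p-2$.
- For $p\ge2$, logistic regression has minimax MSE of order $G^{-4/(p+2)}$ for every fixed $n$ (Theorem 3).

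The lower bounds allow public randomness, different synthesizers for different parties, and release sizes that depend on the data and have arbitrarily heavy tails.

The exponents have a geometric explanation. On the populations we construct, accuracy $\alpha$ forces most synthetic predictors to lie within about $\sqrt\alpha$ of a set determined by the real ones. For least squares this set is the span of the party's predictors, of codimension at least $p-n$. For logistic regression it is a lattice, of codimension $p$. Hiding a set of codimension $s$ at this resolution takes about $\alpha^{-s/2}$ dummy records, which bias the fit by $\alpha^{-s/2}/G$. Balancing the two errors gives $\alpha=G^{-2/(s+2)}$.

### C. Related Work

Prediger et al. [3] study merged synthetic data empirically. For a single curator, Lei [4] obtained an exponent of the form in Theorem 3, up to a logarithm, as an upper bound for M-estimators on perturbed histograms. Lin et al. [5] fit linear models to binned data with a bias correction. Cai et al. [6] derive federated minimax rates with heterogeneous budgets for an unrestricted analyst. That valid records can force bias or extra error in a single private release is known from [7], [8], [9].

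Our privacy requirement is that of the multi-message shuffle model [10]. There the analyst may decode arbitrary messages, and sums can be estimated with bounded error even under pure DP [11]. Here the analyst must run the standard estimator. Balle et al. [12] found a tradeoff between rounding and cover noise for sums with one message per user. Our lower bounds place no limit on the number of messages. To our knowledge, minimax rates for regression on merged records under this accounting have not been determined before.

Our protocols use the subsampling and geometric dummies of Murakami et al. [13], split into negative binomial shares as in [14]. Our use of determinants is related to unbiased regression by volume sampling [15]. Treating an expectation as a polynomial in the population goes back to Halmos [16], and Kamath et al. [17] use analytic continuation to rule out unbiased private estimators.

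## II. Preliminaries

### A. Definitions

Let $\mathcal Z$ be the set of valid records.

**Definition 1 (merging protocol).** Party $k$ maps its data $D_k\in\mathcal Z^n$ to a finite, possibly empty multiset $\tilde D_k$ of points of $\mathcal Z$. It uses its own independent coins and a public seed common to all parties. The maps may depend on $k$, on $g$ and on all the budgets. The HOMM data $\tilde D$ are the multiset union of the $\tilde D_k$, without party labels.

**Definition 2 (privacy of the merged data).** A protocol is private with budgets $(\epsilon_k,\delta_k)_{k\le g}$ if
$$\Pr(\tilde D\in S)\le e^{\epsilon_k}\Pr(\tilde D'\in S)+\delta_k$$
for every value of the seed and every event $S$, whenever $\tilde D$ and $\tilde D'$ come from inputs that differ in one record of party $k$.

A protocol whose individual releases are $(\epsilon_k,\delta_k)$-DP satisfies Definition 2. We assume $0<\epsilon_k\le1$ and write
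$$G=\sum_k\epsilon_k\ge1,\qquad \Delta=\sum_k\delta_k .$$
If two inputs differ only in $D_k$, applying Definition 2 $n$ times gives, for every $[0,1]$-valued $F$,
$$\mathbb EF(\tilde D)\le e^{n\epsilon_k}\,\mathbb EF(\tilde D')+ne^n\delta_k. \tag{1}$$

### B. Problem Setting

A record is a pair $(x,y)$. We consider three tasks.

| Task | $\mathcal Z$ | $\mu(u)$ |
|---|---|---|
| expected value ($p=1$) | $\{1\}\times[-1,1]$ | $u$ |
| linear regression | $[-1,1]^p\times[-1,1]$ | $u$ |
| logistic regression | $[-1,1]^p\times\{-1,1\}$ | $\tanh(u/2)$ |

Fix $0<\kappa\le1/(8p)$. Let $\mathcal P$ be the class of distributions on $\mathcal Z$ with
$$\mathbb E(Y\mid X)=\mu(\beta^TX),\qquad \|\beta\|\le1,\qquad \mathbb EXX^T\succeq\kappa I.$$
All records are independent draws from one $P\in\mathcal P$. The user computes the root $\tilde\beta$ of the score
$$\Psi(\beta')=\sum_{(x,y)\in\tilde D}\big(y-\mu(x^T\beta')\big)x.$$
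This is the sample mean, the least squares estimate or the logistic maximum likelihood estimate. The loss is $\ell=\min\{1,\|\tilde\beta-\beta\|\}$, with $\ell=1$ if there is no unique root. The minimax MSE is
$$R=\inf_{\text{private protocols}}\ \sup_{P\in\mathcal P}\ \mathbb E\ell^2 .$$

## III. Theoretical Analysis

Positive constants $c,c_0,c_1,C$, and those implicit in $\asymp$, depend only on $n,p,\kappa$. The values of $c$ and $C$ may change between lines. To *round* a number to a grid is to replace it by a random neighboring grid point with the same mean. Coordinates are rounded independently, and grid points stay unchanged.

Two lemmas serve all three tasks. The first gives the upper bounds.

**Lemma 1 (subsampling with dummies).** *Let a randomized map $T$ send every data set in $\mathcal Z^n$ either to nothing or to one record $(\tilde X,\tilde Y)$ in a fixed set of $m$ points of $\mathcal Z$, called bins. Put $(\tilde X,\tilde Y)=0$ in the first case. Suppose that for all $P\in\mathcal P$,*
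$$\mathbb E\tilde X\tilde X^T\succeq cI,\qquad \big\|\mathbb E\big(\tilde Y-\mu(\beta^T\tilde X)\big)\tilde X\big\|\le\zeta .$$
*Then a private protocol with $\Delta=0$ has $\mathbb E\ell^2\le C(\zeta^2+1/G+m^2/G^2)$ on $\mathcal P$.*

*Proof.* Party $k$ releases $T(D_k)$ with probability $q_k=\tanh(\epsilon_k/2)$. For each bin it also releases an independent negative binomial number of dummy copies, with shape $1/g$ and parameter $1/2$.

The total dummy counts are independent and geometric, with joint mass function $f(z)=2^{-m-\sum_jz_j}$ on $\mathbb Z_{\ge0}^m$. We have $0\le f(z-e_j)\le2f(z)$. So after party $k$'s data-dependent record is added, the mass function lies between $(1-q_k)f$ and $(1+q_k)f$, whatever $D_k$ is. The ratio of these bounds is $e^{\epsilon_k}$. Adding the other parties' data-dependent records is post-processing, so the protocol is private.

Let $Q=\sum_kq_k\asymp G$. The data-dependent part of $\Psi(\beta)$ has mean of norm at most $Q\zeta$ and total variance at most $CQ$. The number of dummies has second moment at most $3m^2$. Hence
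$$\mathbb E\|\Psi(\beta)\|^2\le C(Q^2\zeta^2+Q+m^2).$$

By Chebyshev's inequality applied to the data-dependent records, $\sum_{\tilde D}xx^T\succeq cQI$ with probability at least $1-C/Q$. On this event, $-\Psi$ is the gradient of a strictly convex function whose Hessian is at least $c_1QI$ on the unit ball around $\beta$. If $\|\Psi(\beta)\|<c_1Q/2$, its minimizer lies in that ball, within $\|\Psi(\beta)\|/(c_1Q)$ of $\beta$. Thus $\ell\le2\|\Psi(\beta)\|/(c_1Q)$ throughout the event, and the bound follows. $\square$

For the lower bounds, fix a private protocol and any $\alpha\in(0,1]$ such that $\mathbb E\ell\le\alpha$ on $\mathcal P$. By Jensen's inequality, it suffices to bound $\alpha$ from below.

*Hard populations.* A *frame* is a matrix $V=rO$, with $O$ orthogonal and $r\in[1/2,1]$. For the expected value we use only $V=1$. Call $(\omega,t)\in\mathbb R^p\times\mathbb R^p$ *admissible* if $\sum_j\omega_j=1$, $\min_j\omega_j\ge1/(2p)$ and $\|t\|\le1/2$. With probability $\omega_j$, let $X=Ve_j$ and let $Y\in\{-1,1\}$ have mean $\mu(t_j)$. This population lies in $\mathcal P$, with $\beta=V^{-T}t$.

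Given $V$, a party's data are described by one of finitely many *patterns* $d=((j_1,y_1),\dots,(j_n,y_n))$. The probability of $d$ is
$$w_d(\omega,t)=\prod_{i=1}^n\omega_{j_i}\frac{1+y_i\mu(t_{j_i})}{2}\ \ge\ \gamma:=(8p)^{-n}.$$

*The table.* Run every party on every pattern, with one seed and independent coins. Call the resulting releases $(\tilde D_{k,d})_{k,d}$ the *table* of $V$. Its law does not depend on $(\omega,t)$. Write each synthetic predictor as $x=Va$, so that $\|a\|\le2\sqrt p$. For a function $\phi(d,a,y)$, define
$$[\phi]=\sum_{k,d}\ \sum_{(x,y)\in\tilde D_{k,d}}\phi(d,a,y).$$
Also put
$$M=\big[\|x\|^2\big],\qquad \psi_{k,d}(t)=\sum_{(x,y)\in\tilde D_{k,d}}\big(y-\mu(t^Ta)\big)a .$$

Call a function $Z$ of the table *negligible* if $\mathbb E\min\{1,|Z|/M\}\le C\alpha$, where the minimum is read as 1 when $M=0$. Fixed linear combinations of negligible quantities are negligible, as is any quantity dominated in absolute value by one. In all other ratios, $0/0=0$.

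**Lemma 2 (linearization).** *We have $\Pr(M=0)\le\alpha$. For every admissible $(\omega,t)$ and all patterns $d,d'$, the quantities*
$$\Big\|\sum_{k,d''}w_{d''}(\omega,t)\,\psi_{k,d''}(t)\Big\|\quad\text{and}\quad\Big(\sum_k\|\psi_{k,d}(t)-\psi_{k,d'}(t)\|^2\Big)^{1/2}$$
*are negligible, uniformly in $V$.*

*Proof.* Draw patterns $d_1,\dots,d_g$ from $w(\omega,t)$, independently of each other and of the table. Then $\bigcup_k\tilde D_{k,d_k}$ is a run of the protocol on the hard population. Put $U=\sum_k\psi_{k,d_k}(t)=V^{-1}\Psi(\beta)$.

If $M=0$, then $\Psi\equiv0$ and $\ell=1$, which proves the first claim. Since $\Psi$ is $M$-Lipschitz and $\|V^{-1}\|\le2$, we always have
$$\min\{1,\|U\|/(2M)\}\le\ell. \tag{2}$$

Condition on the table and let $\sigma^2=\mathbb E\|U\|^2$. A centered coordinate $\xi$ of one summand takes each of its values with probability at least $\gamma$. Hence $\max\xi^2\le\mathbb E\xi^2/\gamma$ and $\mathbb E\xi^4\le(\mathbb E\xi^2)^2/\gamma$. By independence,
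$$\mathbb E(U_j-\mathbb EU_j)^4\le(3+1/\gamma)(\operatorname{Var}U_j)^2,$$
so $\mathbb E\|U\|^4\le C\sigma^4$. The Paley–Zygmund inequality gives $\Pr(\|U\|\ge\sigma/2)\ge c$. With (2), this shows that $\sigma$ is negligible. Finally, still conditionally on the table,
$$\sigma^2\ge\|\mathbb EU\|^2+\gamma^2\sum_k\|\psi_{k,d}(t)-\psi_{k,d'}(t)\|^2.\qquad\square$$

A *certificate* is a fixed finite linear combination of the functions
$$(d,a,y)\mapsto w_d(\omega,t)\big(y-\mu(t^Ta)\big)a_j \tag{3}$$
with $(\omega,t)$ admissible. By Lemma 2, $[\phi]$ is negligible for every certificate $\phi$.

When $\mu(u)=u$, the function (3) is a certificate for *every* $(\omega,t)$ with $\sum_j\omega_j=1$. Indeed, (3) is then a polynomial map from this affine space into a finite-dimensional function space, and the admissible set has nonempty interior. A linear functional that vanishes at the admissible values therefore vanishes at all values.

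### A. Expected Value

**Theorem 1 (minimax MSE of the sample mean).** *If $\Delta=0$, then $R\asymp1/G$.*

The lower bound uses the following lemma, which we also need for linear regression.

**Lemma 3.** *Let $\Delta=0$ and $V=I$. Let $(f_j)$ be a fixed finite family of nonnegative functions on $\mathcal Z$ with $\sum_jf_j\ge\|x\|^2$. Suppose each $f_j$ is a linear combination of functions $(y-\mu(t^Tx))x_i$ with $\|t\|\le1/2$. Suppose also that for each $j$ there is a pattern $d_j$ with $[\mathbf 1\{d=d_j\}f_j]$ negligible. Then $\alpha\ge cG^{-1/2}$.*

*Proof.* We may assume that $\alpha$ is below a small constant. Let $u_{d,j}\in\mathbb R_{\ge0}^g$ have $k$-th coordinate $\sum_{\tilde D_{k,d}}f_j$. By assumption $\|u_{d_j,j}\|_1$ is negligible, and by Lemma 2 so is $\|u_{d,j}-u_{d_j,j}\|_2$. Hence $\|u_{d,j}\|_2$ is negligible.

By Markov's inequality, with probability at least $1/2$ we have $M>0$ and all these quantities are at most $C\alpha M$. On the other hand, $\sum_{d,j}\|u_{d,j}\|_1\ge M$. We can therefore fix $d$, $j$ and the seed so that $u=u_{d,j}$ and $u'=u_{d_j,j}$ satisfy
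$$\|u\|_1>0,\qquad\|u'\|_1\le\|u\|_1/2,\qquad\|u\|_2\le C\alpha\|u\|_1$$
with probability at least $c_1$.

Choose $\tau$ with $\Pr(\|u'\|_1<\tau)\le c_1/2\le\Pr(\|u'\|_1\le\tau)$. In $\mathbb R_{\ge0}^g$, let
$$A=\{v\ne0:\|v\|_1\ge2\tau,\ \|v\|_2\le C\alpha\|v\|_1\},\qquad B=\{v:\|v\|_1\le\tau\}.$$
Then $\Pr(u\in A)\ge c_1/2$. The norms $\|u\|_1$ and $\|u'\|_1$ are the same statistic of the merged data under two inputs. Applying (1) to every party gives $\Pr(u\in B)\ge e^{-nG}c_1/2$.

We use Talagrand's convex distance inequality [18, Theorem 4.1.1] in the following form. Let $u$ have independent coordinates. Suppose each $v\in A$ has a nonnegative unit vector $\xi$ with $\sum_k\xi_k\mathbf 1\{v_k\ne v'_k\}\ge L$ for all $v'\in B$. Then $\Pr(u\in A)\Pr(u\in B)\le e^{-L^2/4}$.

Here $\xi=v/\|v\|_2$ works with $L=c/\alpha$, because
$$\sum_kv_k\mathbf 1\{v_k\ne v'_k\}\ge\|v\|_1-\tau\ge\|v\|_1/2 .$$
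It follows that $c/\alpha^2\le nG+C$. $\square$

*Proof of Theorem 1.* For the upper bound, let $T$ keep the party's first record and round its outcome to $\{-1,1\}$. Lemma 1 applies with $m=2$ and $\zeta=0$.

For the lower bound, take $t=\pm1$ in (3). This shows that $\mathbf 1\{d=d_\pm\}(1\mp y)$ is a certificate, where $d_\pm$ is the pattern with all outcomes $\pm1$. Lemma 3 applies with $f_\pm=1\mp y$. $\square$

In particular, a party with a very small budget need not harm the others, although it can dominate the harmonic mean in the bound of [1].

### B. Linear Regression

**Theorem 2 (minimax MSE of least squares).** *Let $p\ge2$. There is a constant $c_0>0$ such that:*

*(a) If $n\le p-2$ and $\Delta\le c_0$, then $R\asymp G^{-4/(p-n+2)}$.*

*(b) If $n\ge p-2$, then $R\le C/G$, and $R\asymp1/G$ when $\Delta=0$.*

The lower bound in (a) rests on two lemmas. The first says that changing the data of *all* parties multiplies the expected share of a region by a factor only linear in $G$. Group privacy would give an exponential factor.

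**Lemma 4 (exchange inequality).** *Run the protocol on two arbitrary inputs, with one seed and independent coins. Let $N(A)=\sum_{\tilde D}\|x\|^2\mathbf 1\{x\in A\}$ for the first run, and define $N'$ likewise for the second. Let $W\ge0$ be independent of the two runs given the seed, and put $Z=N(\mathbb R^p)+N'(\mathbb R^p)+W$. For every measurable $A$,*
$$\mathbb E\frac{N(A)}Z\le(1+CG)\,\mathbb E\frac{N'(A)}Z+C\Delta. \tag{4}$$

*Proof.* Fix the seed and $W$, and let $N_k,N_k'$ be party $k$'s contributions. The ratio $F=N'(A)/Z$ is a $[0,1]$-valued function of the two merged data sets. Exchange party $k$'s inputs between the runs. By (1), applied to each run in turn, the new mean of $F$ is at most $e^{2n\epsilon_k}\mathbb EF+C\delta_k$.

In distribution, exchanging these inputs is the same as exchanging party $k$'s two releases. That leaves $Z$ unchanged and adds $N_k(A)-N_k'(A)$ to the numerator. Therefore
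$$\mathbb E\frac{N_k(A)-N_k'(A)}Z\le(e^{2n\epsilon_k}-1)\,\mathbb EF+C\delta_k .$$
Sum over $k$ and use $e^{2n\epsilon_k}-1\le C\epsilon_k$. $\square$

A *random frame* has $O$ Haar distributed and $r$ uniform on $[1/2,1]$, independently.

**Lemma 5 (cost of hiding a set of codimension $s$).** *Fix $s\ge1$, a set $K\subset[-1,1]^p$ and a jointly measurable function $\rho_V(x)\in[0,C]$. Suppose that:*

*(i) for a random frame, $\Pr(\rho_V(x)\le h)\le Ch^s$ for all $x\in K$ and $h>0$;*

*(ii) for every frame, $[\|x\|^2\rho_V(x)^2]$ is negligible;*

*(iii) for every frame, $\mathbb E\big([\|x\|^2\mathbf 1\{x\notin K\}]/M\big)\le C\sqrt\alpha$.*

*If $\Delta\le c_0$ for a sufficiently small constant $c_0$, then $\alpha\ge cG^{-2/(s+2)}$.*

*Proof.* Draw independent random frames $V,V'$ and build their tables with one seed and independent coins. Now let $N,N'$ denote the $\|x\|^2$-weighted counts over the whole tables. Their totals are $M,M'$, and we put $Z=M+M'$. Let
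$$A=\{x\in K:\rho_V(x)\le h,\ \rho_{V'}(x)>\eta\}.$$
Given the frames, apply Lemma 4 to the two runs with pattern $d$, taking $W$ to be the weight of all other runs. Summing over $d$ and averaging over the frames shows that (4) holds for the whole tables.

We first bound the left side of (4) from below. By symmetry, $\mathbb E(M/Z)=\frac12\Pr(Z>0)\ge(1-\alpha)/2$. Since $Z\ge M$, the three ways of missing $A$ cost at most the following amounts.

- Points outside $K$ cost $C\sqrt\alpha$, by (iii).
- Points with $\rho_V>h$ cost $C\alpha/h^2$, by (ii) and the boundedness of $\rho$.
- Points of $K$ with $\rho_{V'}\le\eta$ cost $C\eta^s$, by (i), because $V'$ is independent of the first table.

Take $\eta$ to be a small constant and $h$ a large constant multiple of $\sqrt\alpha$. Either $\alpha\ge c$, and we are done, or $\mathbb E(N(A)/Z)\ge1/4$.

For the right side, $V$ is independent of $V'$ and the second table. By (i) and then (ii),
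$$\mathbb E\frac{N'(A)}Z\le\mathbb E\frac{N'(A)}{M'}\le Ch^s\,\mathbb E\frac{N'(\{\rho_{V'}>\eta\})}{M'}\le\frac{Ch^s\alpha}{\eta^2}.$$
Hence $1/4\le CG\alpha^{1+s/2}+C\Delta$, which proves the lemma. $\square$

*Proof of Theorem 2.*

*Lower bounds.* In (3), let $\omega_j=0$ and let $\omega$ be uniform on the other indices. Then
$$w_d(\omega,0)=w_d(\omega,e_j)=(2p-2)^{-n}\,\mathbf 1\{d\text{ omits }j\}.$$
Subtracting (3) at $t=e_j$ from (3) at $t=0$ shows that
$$\mathbf 1\{d\text{ omits }j\}\,a_j^2 \tag{5}$$
is a certificate. When $\Delta=0$, Lemma 3 applies with $f_j=x_j^2$ and any $d_j$ that omits $j$. This gives $R\ge c/G$.

Now let $s=p-n\ge1$ and $K=[-1,1]^p\setminus\{0\}$. Let $\rho_V(x)^2$ be the sum of the $s$ smallest of the numbers $a_j^2/\|a\|^2$, with $\rho_V(0)=0$. Every pattern omits at least $s$ indices, so $\|x\|^2\rho_V(x)^2$ is at most the sum of (5) over $j$. This proves (ii), and (iii) is trivial.

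For a random frame, $a/\|a\|$ is uniform on the sphere. The sum of squares of any $s$ fixed coordinates is $\mathrm{Beta}(s/2,n/2)$, so it is at most $h^2$ with probability at most $Ch^s$. A union bound proves (i). Lemma 5 gives $R\ge cG^{-4/(p-n+2)}$.

*Upper bounds.* Each party performs Gaussian elimination before binning. Let $\nu=\min\{n,p\}$. Let $\mathbf x_1,\dots,\mathbf x_p,\mathbf y\in\mathbb R^\nu$ be the columns of its first $\nu$ records. The party chooses a uniformly random set $S$ of $\nu-1$ predictors and forms
$$z_j=\frac{\det(\mathbf x_S,\mathbf x_j)}{2\,\nu!}\quad(1\le j\le p),\qquad z_0=\frac{\det(\mathbf x_S,\mathbf y)}{2\,\nu!}.$$
These numbers lie in $[-1/2,1/2]$, and $z=(z_1,\dots,z_p)^T$ vanishes on $S$.

Let two $\nu\times\nu$ matrices have rows $u_i^T$ and $v_i^T$, with the pairs $(u_i,v_i)$ independent and identically distributed. Expanding both determinants shows that the mean of their product is $\nu!\det\mathbb Eu_1v_1^T$ (Andréief's identity). Since $\mathbb EX(Y-\beta^TX)=0$, this gives
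$$\mathbb E(z_0-\beta^Tz)z=0. \tag{6}$$
For $v\in\mathbb R^p$, let $H$ have columns $(e_j)_{j\in S}$ and $v$. The same identity gives
$$\mathbb E\big((v^Tz)^2\mid S\big)=\frac{\det\big(H^T\,\mathbb E(XX^T)\,H\big)}{4\,\nu!}\ge\frac{\kappa^\nu}{4\,\nu!}\sum_{j\notin S}v_j^2 .$$
Each index lies outside $S$ with probability at least $1/p$, so $\mathbb Ezz^T\succeq cI$.

Let $h\le1$ be a power of two. If $\|z\|_\infty\ge h$, choose $\theta\in[1,2)$ so that $\theta\|z\|_\infty$ is a power of two. Otherwise put $\theta=1$. With probability $1-\theta^{-2}$, the map $T$ outputs nothing. Otherwise it outputs $\theta z$ rounded to $h\mathbb Z^p$ and $\theta z_0$ rounded to $\{-1,1\}$.

Then $\mathbb E\tilde X\tilde Y=\mathbb Ezz_0$. Also, $\mathbb E\tilde X\tilde X^T-\mathbb Ezz^T$ is diagonal with entries in $[0,h^2/4]$. By (6), Lemma 1 applies with $\zeta=h^2/4$.

It remains to count the bins. Every output $\tilde X$ has at most $p-\nu+1$ nonzero coordinates. Either it lies in $\{0,\pm h\}^p$, or its largest coordinate in absolute value is exactly $\pm2^lh$ for an integer $0\le l\le\log_2(1/h)$. With $s=\max\{p-n,2\}$, we get
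$$m\le C\sum_{l=0}^{\log_2(1/h)}2^{l(p-\nu)}\le Ch^{-s}.$$
Taking $h\asymp G^{-1/(s+2)}$ in Lemma 1 gives $R\le CG^{-4/(s+2)}$, which covers both (a) and (b). $\square$

Two points help to interpret Theorem 2.

- The slow rate in (a) is the cost of fitting the model to valid records without correction. At a fixed common budget, an analyst who averages Laplace-perturbed sufficient statistics attains order $1/g$ for every $n$.
- The optimal synthesizer above is specific to the regression. It preserves $\beta$, but not the distribution of the predictors.

### C. Logistic Regression

**Theorem 3 (minimax MSE of logistic regression).** *Let $p\ge2$ and $n\ge1$. There is a constant $c_0>0$ such that $R\asymp G^{-4/(p+2)}$ whenever $\Delta\le c_0$.*

The functions (3) are no longer polynomial in $t$. We use instead the fact that the pattern probabilities have imaginary periods. Write $\langle b\rangle$ for the distance from $b$ to the nearest integer.

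**Lemma 6 (lattice certificates).** *Fix a nonzero $v\in\mathbb Z^p$ and put $b=v^Ta$. There are certificates $\phi_v,\chi_v$ such that, for all $d$, all $y$ and all $\|a\|\le2\sqrt p$,*
$$\phi_v\ge b^2\langle b\rangle^2,\qquad \chi_v\ge b^2\big(\mathbf 1\{|b|<1/2\}-C\langle b\rangle\big).$$
*The constants here may depend on $v$.*

*Proof.* Take $\omega$ uniform and $t=\lambda v$, and abbreviate the pattern probabilities to $w_d(\lambda)$. For small real $\lambda>0$,
$$F_\lambda=w_d(\lambda)\big(y-\tanh(\lambda b/2)\big)b$$
is a certificate. Let $\mathcal S$ be the real span of these certificates.

Choose an integer $b_0\ge2\sqrt p\,\|v\|$. Let $\mathcal X$ be the real Banach space of functions $k_d\,yb+b^2f_d(b)$, with $k_d\in\mathbb R$ and $f_d\in C^2[-b_0,b_0]$, normed by $\sum_d(|k_d|+\|f_d\|_{C^2})$.

The poles of $\tanh$ are nonzero and purely imaginary. So $w_d(\lambda)$ and $\tanh(\lambda b/2)/b$ are analytic near every $(\lambda,b)$ with $\operatorname{Re}\lambda>0$ and $b$ real. Thus $\lambda\mapsto F_\lambda$ is holomorphic from the right half-plane to the complexification of $\mathcal X$. A continuous linear functional that vanishes on $\mathcal S$ vanishes at every $F_\lambda$, by the identity theorem. By the Hahn–Banach theorem, $\operatorname{Re}F_\lambda$ and $\operatorname{Im}F_\lambda$ lie in the closure $\overline{\mathcal S}$.

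Since $v$ is integral, $w_d(1+2\pi\mathrm i)=w_d(1)>0$. Put $J(b)=\cosh b+\cos2\pi b$, which is positive for real $b$. We have
$$\tanh\frac{(1+2\pi\mathrm i)b}{2}=\frac{\sinh b+\mathrm i\sin2\pi b}{J(b)}.$$
Therefore $\overline{\mathcal S}$ contains the two functions
$$F_1-\operatorname{Re}F_{1+2\pi\mathrm i}=w_d(1)\,b^2\,\frac{\sinh b}{b}\,\frac{1-\cos2\pi b}{J(b)(\cosh b+1)}, \tag{7}$$
$$-\operatorname{Im}F_{1+2\pi\mathrm i}=w_d(1)\,b^2\,\frac{\sin2\pi b}{b\,J(b)}. \tag{8}$$
The function (7) is at least $cb^2\langle b\rangle^2$. The last factor in (8) is smooth, equals $\pi$ at zero, and vanishes at the other integers. So (8) is at least $b^2(c\mathbf 1\{|b|<1/2\}-C\langle b\rangle)$.

To pass from $\overline{\mathcal S}$ to $\mathcal S$, we approximate and interpolate simultaneously, as in [19]. Let $\Lambda$ be the continuous linear map on $\mathcal X$ that lists $k_d$, $f_d(l)$ and $f_d'(l)$ for all $d$ and all integers $|l|\le b_0$. The space $\Lambda\mathcal S$ is finite-dimensional, hence closed. Choose a linear right inverse $\Lambda^-:\Lambda\mathcal S\to\mathcal S$.

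If $F^{(i)}\in\mathcal S$ converge to $F$, then $\Lambda F\in\Lambda\mathcal S$. The certificates $F^{(i)}+\Lambda^-(\Lambda F-\Lambda F^{(i)})$ also converge to $F$, and they have the same image as $F$ under $\Lambda$. By Taylor's theorem at the nearest integer, they differ from $F$ by $o(1)\,b^2\langle b\rangle^2$, uniformly. Apply this to (7) and (8), fix a large $i$, and rescale. $\square$

*Proof of Theorem 3.* For the upper bound, let $T$ keep the party's first record and round its predictors to $h\mathbb Z^p$, where $h\le1$ is a power of two. Then $\mathbb E\tilde X\tilde X^T\succeq\kappa I$ and $m\le Ch^{-p}$. The function $x\mapsto(y-\mu(\beta^Tx))x$ has bounded second derivatives, so we may take $\zeta=Ch^2$. Lemma 1 with $h\asymp G^{-1/(p+2)}$ gives the bound.

For the lower bound, we verify Lemma 5 with
$$s=p,\qquad K=\{x\in[-1,1]^p:\|x\|\ge1/4\},\qquad\rho_V(x)=\operatorname{dist}(V^{-1}x,\mathbb Z^p).$$

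For (i), fix $x\in K$. Under a random frame, $a=V^{-1}x$ has a uniform direction and an independent length $\|x\|/r$. That length is at least $1/4$ and has density at most 8. So $a$ has a bounded density on the ball of radius $2\sqrt p$, and (i) follows.

For (ii), let $\Gamma(a)=\sum_v(v^Ta)^2\langle v^Ta\rangle^2$, where $v$ ranges over the vectors $e_j$ and $e_j+e_l$ with $j\ne l$. By Lemma 6, $[\Gamma]$ is negligible. Choose $l$ with $|a_l|=\|a\|_\infty$, so that $|a_l|\langle a_l\rangle\le\sqrt\Gamma$. For $j\ne l$, one of $|a_j|$ and $|a_j+a_l|$ is at least $|a_l|/2$. Since $\langle a_j\rangle\le\langle a_j+a_l\rangle+\langle a_l\rangle$, both cases give $|a_l|\langle a_j\rangle\le3\sqrt\Gamma$. Hence $\|x\|^2\rho_V(x)^2\le9p^2\Gamma$, which proves (ii).

For (iii), note that $x\notin K$ implies $\|a\|<1/2$. By Lemma 6,
$$\|x\|^2\mathbf 1\{x\notin K\}\le\sum_ja_j^2\mathbf 1\{|a_j|<1/2\}\le\sum_j\chi_{e_j}+C\|x\|^2\rho_V(x).$$
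The total of the left side is at most $M$. By the Cauchy–Schwarz inequality,
$$\frac{[\|x\|^2\mathbf 1\{x\notin K\}]}M\le\min\Big\{1,\frac{|[\sum_j\chi_{e_j}]|}M\Big\}+C\Big(\frac{[\|x\|^2\rho_V^2]}M\Big)^{1/2}.$$
The right side has mean at most $C\alpha+C\sqrt\alpha$. Lemma 5 now gives $\alpha\ge cG^{-2/(p+2)}$. $\square$

We draw two further conclusions from the proofs.

- A histogram with randomized rounding already has the optimal exponent for logistic regression. Combining records within a party can improve only the constant.
- The accounting in Definition 2 is needed for the error to vanish. If each release is $\epsilon_k$-DP on its own, the exchange in Lemma 4 can be applied to $F=N_k'(A)/Z$. This replaces $1+CG$ by $e^{2n}$ in (4). Lemma 5 then gives $\alpha\ge c$ for every $g$, both for logistic regression and for least squares with $n<p$. The bounds of [1] are not subject to this limit, because they are derived for noisy counts before truncation at zero.

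## IV. Examples

Table I lists the minimax orders for six predictors, the number used in the medical cost experiment of [1]. The entries are evaluations of Theorems 2 and 3, not simulation results.

**TABLE I. Order of the minimax MSE for $p=6$ under pure DP**

| Records per party | 1 | 2 | 3 | any fixed $n\ge4$ |
|---|---|---|---|---|
| least squares | $G^{-4/7}$ | $G^{-2/3}$ | $G^{-4/5}$ | $G^{-1}$ |
| logistic regression | $G^{-1/2}$ | $G^{-1/2}$ | $G^{-1/2}$ | $G^{-1/2}$ |

The case $n=2$ shows where the gain for least squares comes from. A party with records $(x,y)$ and $(x',y')$ picks a predictor $j$ and forms $x_j(x',y')-x'_j(x,y)$. The new record follows the same linear mean model, and its $j$-th predictor is zero. Rescaling removes one more degree of freedom, so the dummies have to cover only a $(p-2)$-dimensional set. Lemma 6 shows why logistic regression has no such reduction: on the hard populations, it permits only combinations with nearly integer coefficients.

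## V. Summary and Discussion

We have determined the minimax MSE of the sample mean, least squares and logistic regression on horizontally merged synthetic data, for a fixed party size and dimension. The budgets enter through their sum. The regression exponents are set by the codimension of the set near which accurate synthetic predictors must lie.

The results have three limitations. The constants depend on $n$ and $p$ and have not been optimized, so the theorems describe many small parties and do not cover party sizes that grow with $g$. The hard populations have $p$ unknown design points, and classes of smooth designs may admit faster rates. The protocols require a merging step that removes party labels, and they rely on the parties to contribute their dummies and keep them secret. It remains open how fast $n$ must grow with $g$ for logistic regression to reach the rate of the pooled raw data, and what the rates are when large and small parties are mixed.
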